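\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tg}{\tilde g}
\newcommand{\tr}{\tilde\rho}
\newcommand{\hr}{\hat\rho}
\allowdisplaybreaks

\title{Minimax Regret of Mixture Bandits with Distortion Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of stochastic $K$-armed bandits in which the objective is a distortion risk measure (DRM) of the mixture of arms played over $T$ rounds. For every continuous concave distortion function, we identify this regret up to universal constants, with no logarithmic gap, and attain it with a polynomial-time policy gradient algorithm. We also show that the rate changes as soon as concavity fails. For a non-constant Lipschitz distortion function, the minimax regret is of order $(K/T)^{1/2}$ if the function is concave, and of order $(K/T)^{1/3}$ otherwise. We obtain the exact orders for conditional value-at-risk and for the Tversky--Kahneman weighting function as well.
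\end{abstract}

\section{Introduction}
\label{sec:intro}
In a classical bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and is judged by the mean of the rewards. A single arm is then optimal, and the best worst-case regret per round is of order $\sqrt{K/T}$ \cite{auer,moss}. When the rounds are patients, customers or trades, the spread and the tails of the outcomes also matter, and the mean does not record them.

A distortion risk measure (DRM) records these features by passing every tail probability through a distortion function $g$. Concave functions give the dual-power and proportional hazard measures, and measures of variability such as the Gini deviation. Convex functions give risk-averse criteria such as the lower-tail conditional value-at-risk (CVaR). The weighting functions of prospect theory \cite{tk} are neither concave nor convex.

Tatl{\i} et al.\ \cite{tatli1,tatli2} proposed to judge a bandit algorithm by the DRM of the mixture of arm distributions that it has played. They observed that the best mixture can be strictly better than every single arm, and gave algorithms with regret of order $(\log T/T)^{\nu}$, where $\nu$ depends on the distortion function. To our knowledge, the best achievable regret in this model has remained open.

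In this paper, we settle this question in the minimax sense. We start from an idea of Vijayan and Prashanth \cite{vp}, who studied convergence to stationary points in episodic reinforcement learning. They write the gradient of a DRM as an integral over reward thresholds, evaluate it from an empirical distribution function (EDF) using order statistics, and bound the expected error \emph{one threshold at a time}. Each threshold poses a Bernoulli problem, so neither a density nor a confidence band for the whole distribution is needed. We show that this way of estimating remains sharp under adaptive sampling.

For every continuous concave $g$, we prove that the minimax regret equals an explicit two-point modulus of $g$, up to universal constants. The upper bound is attained by a regularized DRM policy gradient algorithm. For non-concave $g$, early pulls cannot be undone, and they can spoil the mixture that the learner chooses later. We determine the resulting rate for all Lipschitz functions, and more generally for functions with power singularities at $0$ and $1$. Table \ref{tb:g} lists examples.

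\textit{Related work.}
The algorithms in \cite{tatli1,tatli2} discretize the set of mixtures and use H\"older continuity of the DRM in the Wasserstein distance. In \cite{carrasco}, the authors optimize concave utilities of a mixture using influence-function gradients. Bandits with a Lipschitz concave objective of the average outcome are treated in \cite{agrawal}, and smooth objectives of the pull frequencies in \cite{berthet}. In \cite{cassel}, the authors study criteria of the empirical reward distribution for which a single arm is nearly optimal. For the mean-variance criterion, a worst-case rate of $T^{-1/3}$ is attained in \cite{sani} and shown to be necessary in \cite{vakili}. In \cite{kock}, a mixture is recommended after an exploration phase that carries no cost.

Our results relate to these works as follows.\\
(i) For Lipschitz or smooth concave objectives, the methods of \cite{agrawal,berthet} give $\sqrt{K/T}$ up to logarithmic factors. We remove these factors and the regularity assumptions, and we prove a matching lower bound for each $g$.\\
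(ii) For $g(u)=u^s$ with $0<s<1$, a worst-case bound through the Wasserstein H\"older exponent has order $T^{-s/2}$. The true order is $(K/T)^{\min\{s,1/2\}}$, and we attain it without a grid of mixtures.\\
(iii) The $T^{-1/3}$ behavior in \cite{sani,vakili} concerns one criterion, which is not a DRM. We show that it occurs for every non-concave Lipschitz distortion function, with the exact dependence on $K$, and that inverse-S weighting can be harder still.\\
(iv) Our bounds are uniform over instances. They complement the instance-dependent bounds in \cite{cassel,berthet,tatli2}, which can be smaller on a fixed instance.

We also use several known tools. The Hellinger modulus comes from the estimation of functionals \cite{donoho}. Our regularizer is a form of inverse gap weighting \cite{abe,foster,simchi}. The lower bounds hide a good arm as in \cite{auer}, and the non-concave one adapts the idea in \cite{sani,vakili} of two good arms whose mixtures are bad.

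Section \ref{sec:pblm} sets up the problem. Section \ref{sec:alg} describes the estimators and the algorithms. Section \ref{sec:main} states the regret bounds, and Section \ref{sec:proofs} and the appendices prove them. Section \ref{sec:conc} concludes.

\section{Problem formulation}
\label{sec:pblm}
\subsection{Distortion risk measure (DRM)}
Throughout, $g:[0,1]\to\R$ is continuous and non-constant, with $g(0)=0$. It need not be monotone. The DRM of a distribution $Q$ on $[0,1]$ with survival function $S(x)=Q((x,1])$ is
\[
\rho_g(Q)=\int_0^1 g(S(x))\,dx.
\]

\begin{table}[t]
\caption{Examples of distortion functions, and the order of their minimax regret}
\label{tb:g}
\centering\small
\begin{tabular}{lll}
\toprule
Dual-power & $1-(1-u)^{\lambda}$, $\lambda\ge1$ & $(K/T)^{1/2}$\\
Gini deviation & $u(1-u)$ & $(K/T)^{1/2}$\\
Right-tail deviation & $\sqrt u-u$ & $(K/T)^{1/2}$\\
Proportional hazard & $u^s$, $0<s<1$ & $(K/T)^{\min\{s,1/2\}}$\\
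S-shaped & $3u^2-2u^3$ & $(K/T)^{1/3}$\\
Lower-tail CVaR & $(u-1+\tau)_+/\tau$, $0<\tau\le1/2$ & $\min\{1,(K/(\tau^2T))^{1/3}\}$\\
Tversky--Kahneman & $u^s/(u^s+(1-u)^s)^{1/s}$, $1/2\le s<1$ & $(K/T)^{s/(2s+1)}$\\
\bottomrule
\end{tabular}
\end{table}

We write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$ for the squared Hellinger distance, and $H(p,q)$ for the distance between Bernoulli distributions with means $p$ and $q$. The function $H^2$ is jointly convex, and
\begin{align}
\label{eq:H}
H^2(p,q)\le2|p-q|,\qquad
H^2(p,q)\le\frac{(p-q)^2}{\max\{p,q\}}+\frac{(p-q)^2}{\max\{1-p,1-q\}}.
\end{align}
The sensitivity of $g$ to estimation error and to contamination is measured, respectively, by
\begin{align*}
\omega_g(v)&=\sup\{|g(p)-g(q)|:H^2(p,q)\le v\},\\
\chi_g(\epsilon)&=\sup\{g(p)-g((1-\epsilon)p+\epsilon q):p,q\in[0,1]\}.
\end{align*}

\subsection{DRM-sensitive bandit}
There are $K\ge2$ arms, and the horizon $T\ge2K$ is known. We set $n=T/K$. Arm $i$ carries an i.i.d.\ sequence of rewards in $[0,1]$ with an unknown survival function $S_i$. The sequences are independent across arms, and each pull reveals the next reward of the chosen arm.

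A policy is a probability vector $\pi$ on the arms. Its reward has survival function $\pi\cdot S=\sum_i\pi_iS_i$, and its DRM is
\[
\rho_g(\pi)=\int_0^1g(\pi\cdot S(x))\,dx.
\]
Let $\pi^*$ maximize $\rho_g$, and let $\bar\pi_i$ be the fraction of the $T$ rounds in which arm $i$ is pulled. Following \cite{tatli1,tatli2}, the regret of a (possibly randomized) algorithm is
\begin{align}
\label{eq:regret}
\Reg_T=\rho_g(\pi^*)-\E[\rho_g(\bar\pi)].
\end{align}
For $g(u)=u$, this is the usual regret divided by $T$. Our goal is to determine
\[
\Reg^*_g(K,T)=\inf_{\text{algorithms}}\ \sup_{S_1,\dots,S_K}\Reg_T.
\]

\section{DRM bandit algorithms}
\label{sec:alg}
Let $\hat S_{i,m}$ be the empirical survival function of the first $m$ rewards of arm $i$. At step $t$ of an algorithm, let $N_{t,i}\ge1$ be the number of pulls of arm $i$ so far, and let $\hat S^t=(\hat S_{i,N_{t,i}})_{i=1}^K$. We measure the estimation error threshold by threshold, through
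\[
\xi_{i,m}=\int_0^1H^2\big(S_i(x),\hat S_{i,m}(x)\big)\,dx,
\qquad Y_t(\pi)=\sum_i\pi_i\,\xi_{i,N_{t,i}}.
\]
The next lemma relates these quantities to the DRM. The lemmas of this section are proved in Section \ref{sec:proofs}, unless stated otherwise.
\begin{lemma}
\label{lm:est}
For every continuous $f:[0,1]\to\R$, $v>0$, $p,q\in[0,1]$ and policy $\pi$,
\begin{align}
|f(p)-f(q)|&\le\omega_f(v)\big(1+2H(p,q)/\sqrt v\big),\label{eq:mod}\\
\int_0^1\big|f(\pi\cdot\hat S^t(x))-f(\pi\cdot S(x))\big|\,dx&\le\omega_f(v)\big(1+2\sqrt{Y_t(\pi)/v}\big).\label{eq:plug}
\end{align}
Moreover, $\E[\xi_{i,m}^2]\le4/m^2$ and $\E[\sup_{l\ge m}\xi_{i,l}]\le2/m$.
\end{lemma}

\subsection{DRM policy gradient}
We first work under the following assumption.
\begin{assumption}
\label{as:concave}
The function $g$ is concave.
\end{assumption}
The regret in this case is governed by the quantity defined next.
\begin{definition}
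A pair $(p,q)\in[0,1]^2$ is \emph{admissible} if
\[
H^2(p,q)\le K/T,\qquad q\le Kp,\qquad 1-q\le K(1-p).
\]
The \emph{two-point modulus} of $g$ is $\Lambda=\Lambda_g(K,T)=\sup\{g(q)-g(p):(p,q)\text{ is admissible}\}$.
\end{definition}
The first condition says that $T/K$ samples cannot reliably separate $p$ from $q$. The other two reflect that uniform play gives every arm a share of $1/K$ without any learning. Note that $\Lambda>0$, and that $\Lambda$ is unchanged when $g(u)$ is replaced by $g(1-u)$. We call this symmetry \emph{reflection}.

The gradient formula of \cite{vp} requires a bounded derivative, which \ref{as:concave} does not provide. We therefore set $u_0=1/(2T)$, and let $\tg$ agree with $g$ on $[u_0,1-u_0]$. We extend $\tg$ linearly to $[0,u_0]$ with slope $g'_+(u_0)$, and to $[1-u_0,1]$ with slope $g'_-(1-u_0)$. The function $\tg$ is concave, and $\tg'$ denotes its right derivative (its left derivative at $1$).
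\begin{lemma}
\label{lm:trunc}
Assume \ref{as:concave}. Then $|\tg'|\le4T\Lambda$ and $\omega_{\tg}(1/n)\le8\Lambda$. Further, let $r=g-\tg$. If $q\le K^jp$ and $1-q\le K^j(1-p)$ for an integer $j\ge0$, then $r(q)-r(p)\le3j\Lambda$.
\end{lemma}
We define the truncated objective, its estimate, and the DRM policy gradient estimate by
\begin{gather}
\tr(\pi)=\int_0^1\tg(\pi\cdot S(x))\,dx,\qquad
\hr_t(\pi)=\int_0^1\tg(\pi\cdot\hat S^t(x))\,dx,\nonumber\\
\nabla_i\hr_t(\pi)=\int_0^1\tg'(\pi\cdot\hat S^t(x))\,\hat S^t_i(x)\,dx.\label{eq:grad}
\end{gather}
Formula \eqref{eq:grad} is the bandit form of the off-policy estimator in \cite{vp}, with the observed pull frequencies as the behavior policy. Like that estimator, it is a finite sum. Let $X_{(1)}\le\dots\le X_{(m)}$ be all the rewards seen so far, let $X_{(0)}=0$, and let $I_{(l)}$ be the arm that produced $X_{(l)}$. The next lemma is proved in Appendix \ref{sec:order}.
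\begin{lemma}
\label{lm:grad}
Assume \ref{as:concave}. For all policies $\alpha$ and $\pi$, we have $\hr_t(\alpha)-\hr_t(\pi)\le\langle\nabla\hr_t(\pi),\alpha-\pi\rangle$, and
\[
\nabla_i\hr_t(\pi)=\sum_{j=1}^m\big(X_{(j)}-X_{(j-1)}\big)\,
\tg'\Big(\sum_{l\ge j}\frac{\pi_{I_{(l)}}}{N_{t,I_{(l)}}}\Big)\,
\frac{|\{l\ge j:I_{(l)}=i\}|}{N_{t,i}}.
\]
\end{lemma}

\subsection{DRM optimization}
\subsubsection{Concave distortion functions}
Set
\[
\eta=16\Lambda,\qquad\delta_t=\eta\sqrt{T/t},\qquad J=\lceil2T^2\log K\rceil.
\]
At step $t$, we run $J$ gradient iterations on the stored data. We use softmax policies $\pi^k_i\propto\exp(\theta^k_i)$, start from $\theta^0=0$, and update
\begin{align}
\label{eq:update}
\theta^{k+1}=\theta^k+\frac{G^k}{\delta_tT^2},\qquad
G^k_i=\nabla_i\hr_t(\pi^k)+\frac{\delta_t}{K(\pi^k_i+1/T)}.
\end{align}
The second term of $G^k$ is the gradient of a logarithmic barrier, and it is the only source of exploration after the initial pulls. Algorithm \ref{alg:pg} gives the pseudocode of DRM-Bandit-PG. Given $\Lambda$ and access to $\tg'$, it uses a number of operations polynomial in $K$ and $T$.

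\begin{algorithm}[t]
\caption{DRM-Bandit-PG}
\label{alg:pg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Concave distortion function $g$, number of arms $K$, horizon $T$;
\STATE \textbf{Initialize}: Pull each arm once;
\FOR{$t=1,\dots,T-K$}
\STATE Run \eqref{eq:update}, and set $\pi_t=\frac1J\sum_{k=0}^{J-1}\pi^k$;
\STATE Pull each arm $i$ until its count is $N_{t+1,i}=1+\lfloor\sum_{s\le t}\pi_{s,i}\rfloor$;
\ENDFOR
\STATE At most $T$ pulls have been made. Use any remaining rounds arbitrarily.
\end{algorithmic}
\end{algorithm}

The quantity
\[
c_t(\alpha)=\frac1K\sum_i\frac{\alpha_i}{\pi_{t,i}+1/T}
\]
measures how poorly $\pi_t$ samples the arms used by a policy $\alpha$. The gradient iterations keep it small for every policy that looks good.
\begin{lemma}
\label{lm:inner}
Assume \ref{as:concave}. For every policy $\alpha$, we have $\hr_t(\alpha)-\hr_t(\pi_t)+\delta_tc_t(\alpha)\le2\delta_t$.
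\end{lemma}
The counts $N_{t,i}$ depend on the data, so $\hat S^t$ is biased. The following bound on underestimation allows for this without a union bound.
\begin{lemma}
\label{lm:under}
Assume \ref{as:concave}. For every deterministic probability vector $\alpha$ and every $\kappa>0$,
\[
\E[\tr(\alpha)-\hr_t(\alpha)]\le\eta+2\eta\sqrt n\Big(2\kappa\,\E\sum_i\frac{\alpha_i}{N_{t,i}}+\frac1\kappa\Big).
\]
\end{lemma}

\subsubsection{General distortion functions}
Without concavity, an average of good policies can be bad, so the learner has to commit to one of them. The algorithm DRM-Bandit-Commit takes an integer batch size $1\le m\le T/(3K)$ and has three phases.
\begin{enumerate}
\item Pull each arm $m$ times.
\item For $t=1,\dots,Km$, let $\pi_t$ maximize $\int_0^1g(\pi\cdot\hat S^t(x))\,dx$, and pull an arm $I_t\sim\pi_t$.
\item Draw $U$ uniformly from $\{1,\dots,Km\}$, and pull each arm $i$ a further $\lceil(T-3Km)\pi_{U,i}\rceil$ times. Use any remaining rounds arbitrarily.
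\end{enumerate}
The second phase resamples the arms that look best, which avoids a $\log K$ factor. It requires a global maximization. This is easy for convex $g$, where a single arm is a maximizer, but we make no claim of computational efficiency in general.

\section{Main results}
\label{sec:main}
Our first two theorems determine the minimax regret for every concave distortion function. We have not optimized the constants.
\begin{theorem}[DRM-Bandit-PG]
\label{tm:upper}
Assume \ref{as:concave}. On every instance, DRM-Bandit-PG satisfies
$\Reg_T\le4\cdot10^4\,\Lambda_g(K,T)$.
\end{theorem}
\begin{theorem}[Lower bound]
\label{tm:lower}
Assume \ref{as:concave}. Then $\Reg^*_g(K,T)\ge\Lambda_g(K,T)/4000$.
\end{theorem}
The ratio conditions in the definition of $\Lambda$ cannot be dropped. For $K=2$ and $g(u)=1/\log(e^2/u)$, the modulus $\Lambda$ has order $(\log T)^{-2}$, while $\omega_g(K/T)\ge g(1/T)$, which has order $(\log T)^{-1}$.

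The next bound holds for every continuous $g$. It is proved in Appendix \ref{sec:commit}.
\begin{theorem}[DRM-Bandit-Commit]
\label{tm:commit}
On every instance, DRM-Bandit-Commit satisfies
\[
\Reg_T\le9\,\omega_g(1/m)+\chi_g(3Km/T).
\]
\end{theorem}
For non-concave $g$, we show that this bound is optimal under a regularity condition. For an endpoint $e\in\{0,1\}$, let $g_e(u)=g(|e-u|)-g(e)$.
\begin{assumption}
\label{as:power}
The function $g$ is locally Lipschitz on $(0,1)$. At each endpoint $e$, either $g_e$ is Lipschitz near $0$, or there is $s_e\in(0,1)$ such that $u^{1-s_e}g_e'(u)$ lies in a fixed compact interval not containing $0$, for almost every small $u$.
\end{assumption}
In the second case we call $e$ \emph{singular}. A singular endpoint is a \emph{peak} if $g_e'<0$ near $0$, and a \emph{trough} otherwise. Define
\[
\sigma=\min\big(\{1/2\}\cup\{s_e:e\text{ is singular}\}\big),\qquad
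\gamma=\min\big(\{1\}\cup\{s_e:e\text{ is a peak}\}\big).
\]
We write $\asymp_g$ for equality up to positive factors that depend only on $g$.
\begin{theorem}[Minimax rates]
\label{tm:rates}
Assume \ref{as:power}. For all $K\ge2$ and $T\ge2K$,
\[
\Reg^*_g(K,T)\asymp_g
\begin{cases}
(K/T)^{\sigma},&\text{if $g$ is concave},\\
(K/T)^{\gamma\sigma/(\gamma+\sigma)},&\text{otherwise}.
\end{cases}
\]
\end{theorem}
The Tversky--Kahneman function has a trough at $0$ and a peak at $1$, with $s_0=s_1=s$, which gives the last row of Table \ref{tb:g}. A Lipschitz function has $\sigma=1/2$ and $\gamma=1$, which gives the following dichotomy.
\begin{corollary}
Let $g$ be Lipschitz. Then $\Reg^*_g(K,T)\asymp_g(K/T)^{1/2}$ if $g$ is concave, and $\Reg^*_g(K,T)\asymp_g(K/T)^{1/3}$ otherwise.
\end{corollary}
For CVaR, we also determine the dependence on the risk level.
\begin{theorem}[CVaR]
\label{tm:cvar}
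Let $g(u)=(u-1+\tau)_+/\tau$ with $0<\tau\le1/2$. Then $\Reg^*_g(K,T)$ is within universal constant factors of $\min\{1,(K/(\tau^2T))^{1/3}\}$.
\end{theorem}
The model in \cite{tatli2} allows unbounded nonnegative rewards. Suppose that $g$ is H\"older continuous and $S_i(x)\le Ce^{-cx^2}$ for known $C,c>0$. Clipping the rewards at a suitable level of order $\sqrt{\log T}$ changes the DRM of every mixture by at most $1/T$. After rescaling, our upper bounds therefore hold with an extra factor $O(\sqrt{\log T})$ and an additive term $2/T$.

\section{Regret proofs}
\label{sec:proofs}
\begin{proof}[Proof (Lemma \ref{lm:est})]
Write $p=\sin^2\phi$ and $q=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$. Then $H(p,q)=2\sin(|\phi-\phi'|/2)$ lies between $|\phi-\phi'|/2$ and $|\phi-\phi'|$. Cutting the interval between $\phi$ and $\phi'$ into $\lceil|\phi-\phi'|/\sqrt v\rceil$ equal pieces gives \eqref{eq:mod}. Joint convexity gives $\int_0^1H^2(\pi\cdot S,\pi\cdot\hat S^t)\,dx\le Y_t(\pi)$, so \eqref{eq:plug} follows from \eqref{eq:mod} and the Cauchy--Schwarz inequality.

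For fixed $x$, the sequence $(\hat S_{i,l}(x))_{l}$ is a reverse martingale. By Doob's inequality, the Chernoff bound for $m$ samples holds uniformly over $l\ge m$. Since $H^2$ is at most the Kullback--Leibler divergence,
\[
\p\Big(\sup_{l\ge m}H^2\big(S_i(x),\hat S_{i,l}(x)\big)>y\Big)\le2e^{-my},\qquad y>0.
\]
The supremum therefore has mean at most $2/m$ and second moment at most $4/m^2$. We integrate over $x$, using Jensen's inequality for the second moment.
\end{proof}

\begin{proof}[Proof (Lemma \ref{lm:trunc})]
The pair $(u_0/2,u_0)$ is admissible by \eqref{eq:H}. Concavity gives
\[
\tg'\le g'_+(u_0)\le\frac{g(u_0)-g(u_0/2)}{u_0/2}\le4T\Lambda,
\]
and reflection gives $\tg'\ge-4T\Lambda$. In particular, $\tg$ varies by at most $2\Lambda$ on each of $[0,u_0]$ and $[1-u_0,1]$.

For the second claim, by reflection it suffices to bound $\tg(q)-\tg(p)$ from above when $p<q$ and $H^2(p,q)\le1/n$. Let $[p',q']=[p,q]\cap[u_0,1-u_0]$, if this set is nonempty. From $\sqrt{q'}\le\sqrt{p'}+n^{-1/2}$, we get
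\[
q'\le2p'+4Ku_0\le5Kp'\le K^4p'.
\]
Thus $[p',q']$ splits into at most four intervals whose endpoints form admissible pairs. These contribute at most $4\Lambda$, and the two end intervals contribute at most $4\Lambda$.

For the last claim, assume $p<q$ by reflection. The function $r$ is nondecreasing on $[0,u_0]$, zero on $[u_0,1-u_0]$, and nonincreasing afterwards. Hence
\[
r(q)-r(p)\le r(\min\{q,u_0\})-r(\min\{p,u_0\}).
\]
The interval between the last two arguments splits into at most $j$ intervals with admissible endpoints. Across each of them, $g$ increases by at most $\Lambda$ and $\tg$ varies by at most $2\Lambda$.
\end{proof}

\begin{proof}[Proof (Lemma \ref{lm:inner})]
Lemma \ref{lm:trunc} gives $|G^k_i|\le\delta_tT$. Exponential weights with step size $\beta$ and gains in $[-M,M]$ has regret at most $(\log K)/\beta+\beta JM^2/2$ over $J$ rounds \cite[Theorem 2.2]{cbl}. Therefore
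\[
\frac1J\sum_{k=0}^{J-1}\langle G^k,\alpha-\pi^k\rangle\le\frac{\delta_tT^2\log K}{J}+\frac{\delta_t}2\le\delta_t.
\]
By Lemma \ref{lm:grad} and the definition of $G^k$,
\[
\hr_t(\alpha)-\hr_t(\pi^k)+\frac{\delta_t}K\sum_i\frac{\alpha_i}{\pi^k_i+1/T}\le\langle G^k,\alpha-\pi^k\rangle+\delta_t.
\]
The left side is convex in $\pi^k$, so averaging over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof (Lemma \ref{lm:under})]
Let $q<p$. By concavity, $\tg(p)-\tg(q)\le2(\tg(p/2)-\tg(q/2))$, and \eqref{eq:H} gives $H(p/2,q/2)\le(p-q)/\sqrt p$. We apply \eqref{eq:mod} with $\omega_{\tg}(1/n)\le\eta/2$, and treat $q>p$ by reflection. With the convention $0/0=0$, this gives, for all $p$ and $q$,
\begin{align}
\label{eq:oneside}
\tg(p)-\tg(q)\le\eta+2\eta\sqrt n\Big(\frac{(p-q)_+}{\sqrt p}+\frac{(q-p)_+}{\sqrt{1-p}}\Big).
\end{align}

Next, we use a standard line-crossing argument (cf.\ \cite{howard}). Let $\hat\mu_m$ be the mean of the first $m$ terms of an i.i.d.\ Bernoulli sequence with mean $\mu>0$. For $\lambda>0$, the process $\exp(\lambda m(\mu-\hat\mu_m)-m\lambda^2\mu/2)$ is a supermartingale, because $e^{-\lambda}\le1-\lambda+\lambda^2/2$. For $\beta,y>0$, Ville's inequality with $\lambda=2y/\mu$ gives
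\[
\p(\exists m\ge1:\ \mu-\hat\mu_m-\beta/m>y)\le e^{-2\beta y/\mu}.
\]
Integrating over $y$, we obtain for any random index $N\ge1$,
\begin{align}
\label{eq:cross}
\E(\mu-\hat\mu_N)_+\le\beta\,\E[1/N]+\mu/(2\beta).
\end{align}
This also holds for $\mu=0$.

Fix $x$, and let $p=\alpha\cdot S(x)$ and $\hat p=\alpha\cdot\hat S^t(x)$. If $p>0$, we apply \eqref{eq:cross} to each arm with $\beta=\kappa\sqrt p$, and average with weights $\alpha_i$:
\[
\frac{\E(p-\hat p)_+}{\sqrt p}\le\kappa\,\E\sum_i\frac{\alpha_i}{N_{t,i}}+\frac1{2\kappa}.
\]
The complementary indicators give the same bound for $\E(\hat p-p)_+/\sqrt{1-p}$. We substitute both bounds in \eqref{eq:oneside} and integrate over $x$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{tm:upper})]
Let $T'=T-K$ and $L_t=t\delta_t=\eta\sqrt{Tt}$, so that $\sum_{s\le t}\delta_s\le2L_t$. Let $\Delta(\pi)=\max\tr-\tr(\pi)$, which is convex and nonnegative. Define
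\[
e_t=|\hr_t(\pi_t)-\tr(\pi_t)|,\qquad
a=\max_{t\le T'}\frac1{L_t}\sum_{s\le t}\E e_s,\qquad z=400+2a.
\]
The number $z$ is finite. We first bound the regret and the counts in terms of $z$, and then use these bounds to control $z$ itself.

\emph{Step 1.} We claim that if $t_0\le T'$ and $\alpha$ is deterministic with $\Delta(\alpha)\le\delta_{t_0}$, then for all $t\le t_0$,
\begin{align}
\label{eq:step1}
\sum_{s\le t}\E\Delta(\pi_s)\le zL_t,\qquad
\E\sum_i\frac{\alpha_i}{N_{t,i}}\le\frac{3Kz}t.
\end{align}
Let $B_t=\sum_{s\le t}\delta_s\E c_s(\alpha)$. The pulling rule gives $\sum_{s\le t}(\pi_{s,i}+1/T)\le N_{t,i}+2\le3N_{t,i}$. By the inequality between the arithmetic and harmonic means,
\begin{align}
\label{eq:cover}
\E\sum_i\frac{\alpha_i}{N_{t,i}}\le\frac{3K}{t^2}\sum_{s\le t}\E c_s(\alpha)\le\frac{3KB_t}{tL_t}.
\end{align}
We use Lemma \ref{lm:under} with $\kappa=\sqrt{t/K}/48$. Since $\eta\sqrt n=\delta_t\sqrt{t/K}$ and $\eta\le\delta_t$, we get
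\[
\E[\tr(\alpha)-\hr_t(\alpha)]\le97\delta_t+\frac{B_t}{4t}.
\]
Now $\Delta(\pi_t)\le\Delta(\alpha)+[\tr(\alpha)-\hr_t(\alpha)]+[\hr_t(\alpha)-\hr_t(\pi_t)]+e_t$. Together with Lemma \ref{lm:inner}, this gives
\[
\E\Delta(\pi_t)+\delta_t\E c_t(\alpha)\le100\delta_t+\frac{B_t}{4t}+\E e_t,\qquad t\le t_0.
\]
Let $b=\max_{t\le t_0}B_t/L_t$, so that $B_t/(4t)\le b\delta_t/4$. Summing over the steps,
\[
\sum_{s\le t}\E\Delta(\pi_s)+B_t\le(200+b/2+a)L_t.
\]
Hence $b\le z$, and the right side is at most $zL_t$. With \eqref{eq:cover}, this proves \eqref{eq:step1}.

\emph{Step 2.} Fix $t_0\le T'$, let $t_1=\lfloor t_0/2\rfloor+1$, and let $W=\{t_1,\dots,t_0\}$. We claim that
\begin{align}
\label{eq:step2}
\sum_{t\in W}\E Y_t(\pi_t)\le26Kz.
\end{align}
Let $\alpha$ maximize $\tr(\alpha)+(\delta_{t_0}/K)\sum_i\log\alpha_i$. This policy is deterministic and has positive entries. Differentiating at $\alpha$ towards any policy $\pi$, and using the concavity of $\tr$, we obtain
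\[
\tr(\pi)-\tr(\alpha)+\frac{\delta_{t_0}}K\sum_i\frac{\pi_i}{\alpha_i}\le\delta_{t_0}.
\]
It follows that $\Delta(\alpha)\le\delta_{t_0}$, so \eqref{eq:step1} applies. It also follows that
\begin{align}
\label{eq:center}
\sum_i\frac{\pi_i}{\alpha_i}\le K\Big(1+\frac{\Delta(\pi)}{\delta_{t_0}}\Big)\quad\text{for every }\pi.
\end{align}
We compare the count of arm $i$ with $M_i=1+t_0\alpha_i$. Let $y_{i,m}=1/M_i+M_i/m^2$. Since $\xi\le y+\xi^2/(4y)$ for $y>0$,
\begin{align}
\label{eq:three}
\sum_{t\in W}Y_t(\pi_t)\le\sum_i\sum_{t\in W}\pi_{t,i}
\Big(\frac1{M_i}+\frac{M_i}{N_{t,i}^2}+\frac{\xi_{i,N_{t,i}}^2}{4y_{i,N_{t,i}}}\Big).
\end{align}
We bound the three terms in turn. By \eqref{eq:center} and \eqref{eq:step1}, the first has expectation at most
\[
\frac K{t_0}\sum_{t\le t_0}\Big(1+\frac{\E\Delta(\pi_t)}{\delta_{t_0}}\Big)\le K(1+z).
\]
For the other two, note that $N_{t,i}=m$ means $\sum_{s<t}\pi_{s,i}\in[m-1,m)$. The sum of $\pi_{t,i}$ over such steps $t$ is therefore at most $2$. Using $\sum_{m\ge N}m^{-2}\le2/N$ and \eqref{eq:step1}, the second term has expectation at most
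\[
4\,\E\sum_i\frac{M_i}{N_{t_1,i}}\le4K+4t_0\frac{3Kz}{t_1}\le4K+24Kz.
\]
By Lemma \ref{lm:est}, the third term has expectation at most
\[
2\sum_i\sum_{m\ge1}\frac1{m^2y_{i,m}}=2\sum_i\sum_{m\ge1}\frac{M_i}{m^2+M_i^2}\le4K.
\]
The total is $K(9+25z)\le26Kz$, which proves \eqref{eq:step2}.

\emph{Step 3.} By \eqref{eq:plug} and Lemma \ref{lm:trunc}, $e_t\le\eta(1+\sqrt{nY_t(\pi_t)})$. The Cauchy--Schwarz inequality and \eqref{eq:step2} give
\[
\sum_{t\in W}\E e_t\le\eta|W|+\sqrt{26z}\,L_{t_0}.
\]
We partition $\{1,\dots,t\}$ into such windows, with $t_0=t,\lfloor t/2\rfloor,\lfloor t/4\rfloor,\dots$. Since $\eta t\le L_t$ and $\sqrt{26}/(1-2^{-1/2})<18$, we get $a\le1+18\sqrt z$. Hence $z\le402+36\sqrt z$, which implies $z\le2025$.

\emph{Step 4.} It remains to pass from $\tg$ to $g$. The final count of arm $i$ is at least $\sum_{t\le T'}\pi_{t,i}$. Hence $\bar\pi=\frac1T\sum_{t\le T'}\pi_t+\frac KT\pi'$ for some policy $\pi'$. By \eqref{eq:mod}, $\Delta(\pi')\le\frac\eta2(1+2\sqrt{2n})\le2\eta n$. Convexity of $\Delta$ and \eqref{eq:step1} give
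\[
\E\Delta(\bar\pi)\le(z+2)\eta.
\]
Let $\Delta^*=\Delta(\pi^*)$ and $w=\eta/(\eta+\Delta^*)$. Let $\alpha$ put weight $w$ on $\pi^*$ and weight $1-w$ on a maximizer of $\tr$. Then $\Delta(\alpha)\le\eta\le\delta_{T'}$. By \eqref{eq:step1}, the ratio $Z=\max_i\pi^*_i/\bar\pi_i\ge1$ satisfies
\[
\E Z\le\frac Tw\,\E\sum_i\frac{\alpha_i}{N_{T',i}}\le6Kz\Big(1+\frac{\Delta^*}\eta\Big).
\]
Jensen's inequality gives
\[
\E\lceil\log_KZ\rceil\le2+\log_2(6z)+\log_2(1+\Delta^*/\eta)\le16+2\Delta^*/\eta.
\]
At every threshold, $q=\pi^*\cdot S(x)$ and $p=\bar\pi\cdot S(x)$ satisfy $q\le Zp$ and $1-q\le Z(1-p)$. The last claim of Lemma \ref{lm:trunc} now yields
\[
\Reg_T\le\E\Delta(\bar\pi)-\Delta^*+3\Lambda\,\E\lceil\log_KZ\rceil
\le(z+5)\eta-\tfrac58\Delta^*\le4\cdot10^4\Lambda.\qedhere
\]
\end{proof}

The lower bounds use the following standard change of measure. Here $N_i=T\bar\pi_i$ is the final count of arm $i$.
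\begin{lemma}
\label{lm:change}
Let two instances differ only in arm $i$, which has distribution $Q$ in one and $Q'$ in the other. Let $E\subseteq\{N_i\le m\}$ be an event determined by the final counts. Then the probabilities of $E$ under the two instances differ by at most $\sqrt m\,H(Q,Q')$.
\end{lemma}
\begin{proof}
Whether $E$ occurs is determined by the algorithm's randomness, the rewards of the other arms, and the first $\lfloor m\rfloor$ rewards of arm $i$. The total variation distance is at most $H$, and $H^2$ is subadditive over products.
\end{proof}

\begin{proof}[Proof (Theorem \ref{tm:lower})]
We use Bernoulli arms, for which the DRM of a mixture is $g$ evaluated at its mean. Write $\Reg^*=\Reg^*_g(K,T)$, and let $(p,q)$ be admissible with $g(q)>g(p)$. Exchanging the rewards $0$ and $1$ reflects $g$, so we may assume $p<q$. Replacing $q$ by a maximizer of $g$ on $[p,q]$, we may also assume that $g$ is nondecreasing on $[0,q]$.

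Let $w=3/(2K)\le3/4$. We first show that if $0\le p_0<q_0\le q$ and $H^2(p_0,q_0)\le1/(54n)$, then
\begin{align}
\label{eq:needle}
g(q_0)-g\big(p_0+w(q_0-p_0)\big)\le6\Reg^*.
\end{align}
Fix an algorithm. When all arms have mean $p_0$, some arm $i$ has $\E N_i\le n$, and so $\p(N_i\le3n/2)\ge1/3$. Raise the mean of this arm to $q_0$. By Lemma \ref{lm:change}, the same event still has probability at least $1/6$. On it, the played mixture has mean at most $p_0+w(q_0-p_0)$. Since $\rho_g(\pi^*)\ge\rho_g(\bar\pi)$ always, \eqref{eq:needle} follows.

Let $u_1=1/(108n)$ and $q_1=\min\{q,u_1\}$. By \eqref{eq:H}, we can apply \eqref{eq:needle} with $p_0=0$ and $q_0=q_1,wq_1,w^2q_1$. Since $w^3q_1\le q/K\le p$, we get
\[
g(q_1)-g(p)\le18\Reg^*.
\]
If $q\le u_1$, this is the bound we need. Otherwise, let $p'=\max\{p,u_1\}<q$, so that $g(p')-g(p)\le18\Reg^*$. From $H^2(p',q)\le1/n$ and $n^{-1/2}\le11\sqrt{p'}$, we obtain
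\[
q-p'\le13\sqrt{p'/n}\le143p',\qquad q-p'\le2\sqrt{(1-p')/n}.
\]
Let $\ell=(q-p')/500$, $p_0=p'-3\ell\ge0$ and $q_0=p'+\ell$. By \eqref{eq:H},
\[
H^2(p_0,q_0)\le16\ell^2\Big(\frac1{p'}+\frac1{1-p'}\Big)\le\frac{16\cdot173}{500^2\,n}\le\frac1{54n}.
\]
Since $p_0+w(q_0-p_0)\le p'$, \eqref{eq:needle} gives $g(p'+\ell)-g(p')\le6\Reg^*$. Concavity then gives $g(q)-g(p')\le3000\Reg^*$. In all cases, $g(q)-g(p)\le3018\Reg^*$.
\end{proof}

For non-concave $g$, we use one safe arm and $K-1$ risky arms. The next lemma gives conditions under which the learner loses whether or not it explores the risky arms.
\begin{lemma}
\label{lm:peaks}
Let $\Gamma>0$ and $\epsilon\in(0,1)$. Let $Q_0,Q,Q'$ be distributions on $[0,1]$ such that
\begin{enumerate}
\item[(a)] $\rho_g((1-\lambda)Q_0+\lambda Q)\le\rho_g(Q_0)-\Gamma$ for all $\lambda\in[\epsilon,1]$;
\item[(b)] some mixture of $Q_0$ and $Q'$ has DRM at least $\rho_g(Q_0)+2\Gamma$;
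\item[(c)] every mixture of $Q_0,Q,Q'$ with weight at least $1-\epsilon$ on $Q_0$ has DRM at most $\rho_g(Q_0)+\Gamma$;
\item[(d)] $H^2(Q,Q')\le(K-1)/(400\epsilon T)$.
\end{enumerate}
Then $\Reg^*_g(K,T)\ge\Gamma/4$.
\end{lemma}
\begin{proof}
Give arm $1$ the distribution $Q_0$, and the other arms the distribution $Q$. Let $E$ be the event that the other arms receive fewer than $\epsilon T$ pulls in total. If $\p(E)\le1/2$, the regret is at least $\Gamma/2$ by (a).

Otherwise, let $m=4\epsilon T/(K-1)$. On $E$, at least three quarters of the other arms have $N_i\le m$. Hence $\p(E\cap\{N_i\le m\})\ge3/8$ for some $i\ne1$. Change the distribution of this arm to $Q'$. By Lemma \ref{lm:change} and (d), $E$ now has probability at least $3/8-1/10>1/4$. On $E$, the learner loses at least $\Gamma$ by (b) and (c).
\end{proof}

\begin{proof}[Proof (Theorem \ref{tm:rates})]
All constants in this proof depend only on $g$, and $C$ may change from line to line. Let $D$ be the set of points of $(0,1)$ at which $g$ has a nonzero derivative. Since $g$ is locally Lipschitz and non-constant, $D$ has positive Lebesgue measure.

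\emph{Upper bounds.} By \ref{as:power}, $|g'(u)|\le C(u^{\sigma-1}+(1-u)^{\sigma-1})$ almost everywhere. As $2\sigma\le1$, we have $|p^\sigma-q^\sigma|\le|\sqrt p-\sqrt q|^{2\sigma}$. Hence $\omega_g(v)\le Cv^\sigma$. Since $\Lambda\le\omega_g(K/T)$, Theorem \ref{tm:upper} gives the upper bound for concave $g$.

We also have the one-sided bound $g'(u)\le C(1/u+(1-u)^{\gamma-1})$, because $g'$ can be large and positive near $1$ only if $1$ is a peak. Let $\epsilon\le1/2$ and $p'=(1-\epsilon)p+\epsilon q$. If $p'<p$, then $p'\ge(1-\epsilon)p$ and $p-p'\le\epsilon$, so integration gives $g(p)-g(p')\le C\epsilon^\gamma$. The case $p'>p$ follows by reflection. Thus $\chi_g(\epsilon)\le C\epsilon^\gamma$.

Take $m=\lceil n^{\gamma/(\gamma+\sigma)}\rceil$. If $n$ exceeds a constant, then $3m/n\le1/2$, and Theorem \ref{tm:commit} gives $\Reg_T\le Cn^{-\gamma\sigma/(\gamma+\sigma)}$. For smaller $n$, the bound holds because $g$ is bounded.

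\emph{Lower bound for concave $g$.} If $\sigma=1/2$, take $p\in D$ and $q=p+cn^{-1/2}\operatorname{sign}g'(p)$. If $\sigma=s_e<1/2$, then $e$ is a trough by concavity, and we take $p$ and $q$ at distances $c/(2n)$ and $c/n$ from $e$. For a small constant $c$, the pair is admissible, and $g(q)-g(p)$ is at least a constant times $n^{-\sigma}$. We conclude by Theorem \ref{tm:lower}.

\emph{Lower bound for non-concave $g$.} We construct $Q_0,Q,Q'$ for Lemma \ref{lm:peaks}. Their survival functions are constant on each of three adjacent intervals of thresholds, called blocks, and vanish afterwards. We call the value of a survival function on a block its level. Consider the mixture with weights $1-\lambda$, $\lambda-w$ and $w$ on $Q_0$, $Q$ and $Q'$. Its DRM minus $\rho_g(Q_0)$ is a sum of contributions from the three blocks.

\emph{The first block makes exploration costly.} Its length is a small constant $\kappa\le1/3$. Its level is $b_0$ for $Q_0$, and $a_0$ for $Q$ and $Q'$. It contributes $\kappa\psi(\lambda)$, where $\psi(\lambda)=g(b_0+\lambda(a_0-b_0))-g(b_0)$. We choose $a_0$ and $b_0$, with $|a_0-b_0|$ smaller than the measure of $D$, so that for some $c>0$ and $\lambda_0\in(0,1)$,
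\begin{align}
\label{eq:psi}
\psi(\lambda)\le\lambda\psi(1)-c\lambda^\gamma,\qquad0\le\lambda\le\lambda_0.
\end{align}
If $\gamma<1$, let $b_0$ be a peak with exponent $\gamma$, and let $a_0$ be close to it. Then $\psi(\lambda)\le-2c\lambda^\gamma$ for some $c>0$, which gives \eqref{eq:psi} for small $\lambda_0$.

If $\gamma=1$, we use that concavity is a local property: $g$ is non-concave on some arbitrarily short open subinterval of $(0,1)$. On this interval, some tangent line fails to dominate $g$. Otherwise the infimum of the tangent lines would be a concave function that agrees with $g$ on a dense set, and hence everywhere on the interval. So there are interior points $a_0,b_0$ with $g(a_0)>g(b_0)+g'(b_0)(a_0-b_0)$. This says that $\psi'(0)<\psi(1)$, which gives \eqref{eq:psi}.

Fix two distinct points $b_1,b_2\in D$ outside the closed interval between $a_0$ and $b_0$.

\emph{The second block balances the arms.} Its length is $1/3$. Its level is $b_1$ for $Q_0$, and $b_1+3\kappa y/g'(b_1)$ for $Q$ and $Q'$. The parameter $y$ ranges over $[y_-,y_+]$, where
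\[
y_-=-c-\frac{1+\max|\psi|}{\lambda_0},\qquad y_+=\frac c2-\psi(1).
\]
Since $g$ is differentiable at $b_1$, we can fix $\kappa$ so small that, for all $y$ and $\lambda$, the contribution of this block is within $\kappa\lambda c/4$ of $\kappa\lambda y$. We also require its levels to stay in a closed neighborhood of $b_1$ that avoids $0$, $1$, $b_2$ and the interval between $a_0$ and $b_0$. Let $\phi_y(\lambda)$ be the total contribution of the first two blocks. By \eqref{eq:psi} and $\lambda\le\lambda^\gamma$,
\begin{align}
\label{eq:phi}
\phi_y(\lambda)\le-\frac{\kappa c}4\lambda^\gamma\ \text{ on }[0,\lambda_0],\qquad
\phi_{y_+}(1)\ge\frac{\kappa c}4,\qquad
\phi_{y_-}\le-\kappa\ \text{ on }[\lambda_0,1].
\end{align}

\emph{The third block hides the good arm.} Its length is $1/3$. For a small $h>0$, the levels of $(Q_0,Q,Q')$ are as follows, where we use any one case that applies:
\[
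\begin{array}{ll}
\big(b_2,\ b_2,\ b_2+\sqrt h\operatorname{sign}g'(b_2)\big),&\text{if }\sigma=1/2,\\[2pt]
\big(e,\ e,\ |e-h|\big),&\text{if $\sigma=s_e<1/2$ and $e$ is a trough},\\[2pt]
\big(e,\ |e-h|,\ e\big),&\text{if $\sigma=s_e<1/2$ and $e$ is a peak}.
\end{array}
\]
Let $\zeta(\lambda,w)$ be its contribution. By differentiability at $b_2$ in the first case, and by \ref{as:power} in the others, there is $c_1>0$ such that for all small $h$,
\begin{align}
\label{eq:zeta}
\begin{gathered}
-Ch^\sigma\le\zeta(\lambda,0)\le0,\qquad\zeta(\lambda,w)\le C\lambda^\sigma h^\sigma,\\
\zeta(\lambda,\lambda)-\zeta(\lambda,0)\ge3c_1h^\sigma\quad\text{for }\lambda\ge\lambda_0.
\end{gathered}
\end{align}

We check that these levels define distributions. For small $h$, the levels of different blocks lie in disjoint intervals, except when the first and third blocks use the same peak $e$. In that case, for each of the three distributions, the third level is at least as close to $e$ as the first. So one ordering of the blocks makes all three survival functions nonincreasing.

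We also have $H^2(Q,Q')\le Ch$. If $\sigma=1/2$, then $Q'$ is obtained from $Q$ by moving mass $\sqrt h$ between two atoms whose masses are bounded away from zero. In the other cases, the total variation distance is $h$.

Set $\Gamma=c_1h^\sigma$ and $\epsilon=(4\Gamma/(\kappa c))^{1/\gamma}$. For small $h$, we have $\epsilon\le\lambda_0$ and $C\epsilon^\sigma\le c_1$, with $C$ as in \eqref{eq:zeta}. By \eqref{eq:phi}, \eqref{eq:zeta} and the intermediate value theorem, for small $h$ we can choose $y$ so that
\[
\max_{\lambda\in[\lambda_0,1]}\big(\phi_y(\lambda)+\zeta(\lambda,0)\big)=-\Gamma.
\]
Condition (a) of Lemma \ref{lm:peaks} holds on $[\lambda_0,1]$ by this choice, and on $[\epsilon,\lambda_0]$ by \eqref{eq:phi} and $\zeta(\lambda,0)\le0$. At the maximizing $\lambda$, replacing $Q$ by $Q'$ gains at least $3\Gamma$, which gives (b). For $\lambda\le\epsilon$, we have $\phi_y(\lambda)\le0$ and $\zeta(\lambda,w)\le\Gamma$, which gives (c). Finally, $\epsilon H^2(Q,Q')\le Ch^{1+\sigma/\gamma}$. Taking $h=c_2n^{-\gamma/(\gamma+\sigma)}$ with a small constant $c_2$ ensures (d), as well as all the smallness conditions above. Lemma \ref{lm:peaks} gives $\Reg^*_g(K,T)\ge c_1h^\sigma/4$, which has the required order.
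\end{proof}

\begin{proof}[Proof (Theorem \ref{tm:cvar})]
Let $x=(K/(\tau^2T))^{1/3}$. Here $\omega_g(v)\le2\sqrt{v/\tau}$ and $\chi_g(\epsilon)\le\epsilon/\tau$. If $x\le1/6$, then $m=\lceil1/(\tau x^2)\rceil$ satisfies $m\le2\tau xn\le n/3$, and Theorem \ref{tm:commit} gives $\Reg_T\le18x+6x$. In all cases, $\Reg_T\le1$.

For the lower bound, let $\Gamma=\min\{1,x\}/80$ and $\epsilon=4\tau\Gamma$. Let $Q_0$ put mass $3\tau/4$ at $0$ and the rest at $1$. Let $Q$ and $Q'$ put masses $\tau(1/2+2\Gamma)$ and $\tau(1/2-4\Gamma)$ at $0$, respectively, and the rest at $1/2$. The three DRMs are $1/4$, $1/4-\Gamma$ and $1/4+2\Gamma$, so condition (b) of Lemma \ref{lm:peaks} holds. Since $\epsilon\le\tau/4$, a direct calculation gives
\[
\rho_g((1-\epsilon)Q_0+\epsilon Q)=\frac14-\frac\epsilon2\Big(\frac1\tau-1+2\Gamma\Big)\le\frac14-\Gamma.
\]
The DRM is convex in the mixture weights, so (a) and (c) follow. By \eqref{eq:H}, $H^2(Q,Q')\le144\tau\Gamma^2$. Hence $400\epsilon TH^2(Q,Q')\le230400\,\tau^2T\Gamma^3\le K/2\le K-1$, which is (d).
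\end{proof}

\section{Conclusions and future work}
\label{sec:conc}
We determined the minimax regret of mixture bandits for every continuous concave distortion function, up to universal constants, and attained it with a DRM policy gradient algorithm. For non-concave functions that satisfy \ref{as:power}, we found the exact rate in $K$ and $T$, and showed that it is strictly slower than the rate for a concave function with the same exponent $\sigma$.

Some questions remain. For non-concave functions outside \ref{as:power}, such as Prelec's function with exponent below one, Theorem \ref{tm:commit} applies, but we have not proved a matching lower bound. For unbounded rewards, the clipping argument leaves a factor of $\sqrt{\log T}$. It would also be useful to reduce the inner loop of DRM-Bandit-PG to one gradient step per round, and to obtain optimal instance-dependent bounds with the same algorithm.

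\begin{thebibliography}{99}
\bibitem{abe} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. In \emph{ICML}, 1999.
\bibitem{agrawal} S.~Agrawal and N.~R. Devanur. Bandits with concave rewards and convex knapsacks. In \emph{ACM EC}, 2014.
\bibitem{moss} J.-Y. Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 32(1), 2002.
\bibitem{berthet} Q.~Berthet and V.~Perchet. Fast rates for bandit optimization with upper-confidence Frank--Wolfe. In \emph{NeurIPS}, 2017.
\bibitem{carrasco} M.~Carrasco and A.~Cholaquidis. Concave statistical utility maximization bandits via influence-function gradients. arXiv:2604.22140, 2026.
\bibitem{cassel} A.~Cassel, S.~Mannor, and A.~Zeevi. A general approach to multi-armed bandits under risk criteria. In \emph{COLT}, 2018.
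\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{donoho} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19(2), 1991.
\bibitem{foster} D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.
\bibitem{howard} S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probab. Surveys}, 17, 2020.
\bibitem{kock} A.~B. Kock, D.~Preinerstorfer, and B.~Veliyev. Treatment recommendation with distributional targets. \emph{J. Econometrics}, 234(2), 2023.
\bibitem{sani} A.~Sani, A.~Lazaric, and R.~Munos. Risk-aversion in multi-armed bandits. In \emph{NeurIPS}, 2012.
\bibitem{simchi} D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Math. Oper. Res.}, 47(3), 2022.
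\bibitem{tatli1} M.~Tatl{\i}, A.~Mukherjee, Prashanth L.A., K.~Shanmugam, and A.~Tajer. Risk-sensitive bandits: Arm mixture optimality and regret-efficient algorithms. In \emph{AISTATS}, 2025.
\bibitem{tatli2} M.~Tatl{\i}, A.~Mukherjee, Prashanth L.A., K.~Shanmugam, and A.~Tajer. Preference-centric bandits: Optimality of mixtures and regret-efficient algorithms. arXiv:2504.20877, 2025.
\bibitem{tk} A.~Tversky and D.~Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. \emph{J. Risk Uncertainty}, 5(4), 1992.
\bibitem{vakili} S.~Vakili and Q.~Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. \emph{IEEE J. Sel. Top. Signal Process.}, 10(6), 2016.
\bibitem{vp} N.~Vijayan and Prashanth L.A. Policy gradient methods for distortion risk measures. arXiv:2107.04422, 2021.
\end{thebibliography}

\appendix
\section{Computing the gradient estimate from order statistics}
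\label{sec:order}
\begin{proof}[Proof (Lemma \ref{lm:grad})]
Concavity gives $\tg(q)-\tg(p)\le\tg'(p)(q-p)$. We take $p=\pi\cdot\hat S^t(x)$ and $q=\alpha\cdot\hat S^t(x)$, and integrate over $x$ to obtain the first claim.

For the second claim, we follow \cite{vp}. If $X_{(j-1)}\le x<X_{(j)}$, the rewards that exceed $x$ are exactly $X_{(j)},\dots,X_{(m)}$. Hence
\[
\hat S^t_i(x)=\frac{|\{l\ge j:I_{(l)}=i\}|}{N_{t,i}},\qquad
\pi\cdot\hat S^t(x)=\sum_{l\ge j}\frac{\pi_{I_{(l)}}}{N_{t,I_{(l)}}}.
\]
The integrand in \eqref{eq:grad} is constant on each of these intervals and vanishes for $x\ge X_{(m)}$. Summing over $j$ gives the formula.
\end{proof}

\section{Analysis of DRM-Bandit-Commit}
\label{sec:commit}
\begin{proof}[Proof (Theorem \ref{tm:commit})]
The prescribed pulls number at most $2Km+(T-3Km)+K\le T$. In the second phase, $\pi_t$ maximizes the empirical DRM. Applying \eqref{eq:plug} to $\pi^*$ and to $\pi_t$, we get
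\begin{align}
\label{eq:greedy}
\rho_g(\pi^*)-\rho_g(\pi_t)\le\omega_g(1/m)\Big(2+2\sqrt{mY_t(\pi^*)}+2\sqrt{mY_t(\pi_t)}\Big).
\end{align}
Since $N_{t,i}\ge m$, Lemma \ref{lm:est} gives $\E Y_t(\pi^*)\le2/m$.

Given the past, $Y_t(\pi_t)$ is the conditional mean of $\xi_{I_t,N_{t,I_t}}$. Each pair $(i,l)$ with $l\ge m$ occurs at most once as $(I_t,N_{t,I_t})$. Using $\xi\le1/m+m\xi^2/4$ and Lemma \ref{lm:est},
\[
\sum_{t=1}^{Km}\E Y_t(\pi_t)\le K+\frac m4\sum_i\sum_{l\ge m}\E[\xi_{i,l}^2]\le K+Km\sum_{l\ge m}\frac1{l^2}\le3K.
\]
Thus $\E Y_U(\pi_U)\le3/m$. By \eqref{eq:greedy} and Jensen's inequality,
\[
\rho_g(\pi^*)-\E\rho_g(\pi_U)\le(2+2\sqrt2+2\sqrt3)\,\omega_g(1/m)\le9\,\omega_g(1/m).
\]
Finally, let $\epsilon=3Km/T$. The third phase ensures that $\bar\pi=(1-\epsilon)\pi_U+\epsilon\pi'$ for some policy $\pi'$. Applying the definition of $\chi_g$ at each threshold gives $\rho_g(\pi_U)-\rho_g(\bar\pi)\le\chi_g(\epsilon)$, and the result follows.
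\end{proof}

\end{document}
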